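# The $n^{-2/3}$ Barrier: Sample Complexity of Multi-Group Regression with Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaky Prepend (Zhang, Hsu and Balakrishnan, 2026) learns a decision list whose excess risk on a group of mass $\gamma$ is $\widetilde O(n^{-2/5}/\gamma)$. We determine how far any decision-list learner can improve this guarantee for the square loss with constant leaves. Up to logarithmic factors, the minimax rate is
$$\min\{(n\gamma)^{-1/2},\ n^{-2/3}/\gamma\},$$
although unrestricted predictors attain $(n\gamma)^{-1}$. The lower bound comes from a naive Bayes model, and a polynomial-time variant of Shaky Prepend attains the second term. Lists built with fractional steps provably beat the lower bound.

## 1 Introduction

A multi-group learner must return one predictor that competes with the best reference predictor on each of many overlapping groups (Rothblum and Yona, 2021). Decision lists are a convenient form for this predictor, since every prediction is explained by one group and one reference predictor. They are the output of both Prepend (Tosh and Hsu, 2022) and Shaky Prepend (Zhang et al., 2026). The latter uses differential privacy to improve the rate from $n^{-1/3}$ to $n^{-2/5}$.

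For a general hypothesis class, even a single group prevents rates faster than $n^{-1/2}$. That obstacle disappears for the square loss with constant leaves, the kind of leaves used in the spatial-adaptivity experiment of Zhang et al. A group of mass $\gamma$ can then be learned at rate $1/(n\gamma)$, and an averaged predictor achieves this on all groups at once. We ask how close a decision list can come. There are three contributions.

**1. We prove a lower bound for every decision-list learner.** No such learner beats the exponent $2/3$, even on two overlapping intervals. With many groups of mass below $n^{-1/3}$, lists are confined to the slow rate $(n\gamma)^{-1/2}$, so the curvature of the loss gives them no benefit. The bound holds regardless of list length or running time.

**2. We give matching upper bounds.** Stretched Prepend pushes the existing constants slightly away from each constant that it prepends. It runs in polynomial time and achieves $\widetilde O(n^{-2/3}/P(g))$ on every group $g$. A Gibbs sampler covers the range of smaller masses.

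**3. We separate fractional lists from decision lists.** Zhang et al. observe that fractional updates help in experiments, although their bound does not improve. We show that the class of predictors built from half steps admits a polynomially better rate.

The table lists excess risks on groups of mass at least $\gamma$, omitting logarithms.

| Learner | Excess risk |
|---|---|
| Prepend (upper bound) | $(n\gamma^2)^{-1/3}$ |
| Shaky Prepend (upper bound) | $n^{-2/5}/\gamma$ |
| **Best decision-list learner** (Corollary 1) | $\min\{(n\gamma)^{-1/2},\,n^{-2/3}/\gamma\}$ |
| **Half-step lists** (upper bound, Theorem 4) | $(n\gamma)^{-2/3}$ |
| Unrestricted predictors (Proposition 1) | $(n\gamma)^{-1}$ |

### 1.1 Related Work

**Multi-group learning.** Prepend was found independently by Globus-Harris et al. (2022). Tosh and Hsu (2022) also obtain the rate $(nP(g))^{-1/2}$ with a randomized predictor. Okoroafor (2026) obtains $\widetilde O(n^{-1/2}/P(g))$ for binary prediction using an ERM oracle, with a deterministic output on ordered domains. Neither predictor is a decision list.

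Faster rates are known under group realizability (Tosh and Hsu, 2022; Ardeshir et al., 2026; Bergam et al., 2026) and under a group-wise Bernstein condition (Sun et al., 2026). Our upper bounds assume only bounded labels. The closest precursor of our lower bounds is a two-group, two-hypothesis example of Tosh and Hsu, which shows that group masses and conditional risks do not suffice to order a list.

**Selection and aggregation.** Under the square loss, selecting from a nonconvex class can be much slower than averaging over it (Lee et al., 1998; Audibert, 2007). Our half-step argument uses the midpoint gain familiar from this literature. Here the reference class is convex, and the freedom to move the constants produces the intermediate exponent $2/3$. Using impurity as a potential function follows Kearns and Mansour (1999).

**Adaptive data analysis.** Applying the sparse vector technique to Prepend is the idea of Zhang et al., building on Hardt (2017). We also borrow holdout checking and description-length arguments (Dwork et al., 2015; Blum and Hardt, 2015), and reweighting after a wrong answer (Hardt and Rothblum, 2010). The Gibbs sampler is the exponential mechanism (McSherry and Talwar, 2007), and we analyze it through the posterior law of the sample as in Jung et al. (2020).

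### 1.2 Paper Outline

Section 2 fixes notation and tools. Section 3 gives the lower bounds, and Section 4 gives the algorithms. Complete proofs appear in the appendix.

## 2 Background

### 2.1 Setting and Notation

We observe $n\ge2$ i.i.d. examples $z=(x,y)$ with $y\in[0,1]$, and write $P\phi=\mathbb E\,\phi(z)$. Let $\mathcal G$ be a finite family of groups $g:\mathcal X\to\{0,1\}$, with masses $P(g)>0$. Define
$$L(f\mid g)=\mathbb E[(f(x)-y)^2\mid g(x)=1],\qquad L_g^*=\min_{c\in[0,1]}L(c\mid g).$$
The unconditional and empirical risks are $L(f)$ and $L_n(f)$. We write $\Lambda=\ln(n|\mathcal G|)$, and $\lesssim$ hides absolute constants.

A *decision list* $[g_1,c_1,\dots,g_t,c_t,c_0]$ has groups $g_i\in\mathcal G$ and constants $c_i\in[0,1]$. It predicts the constant of the first group containing $x$, or $c_0$ if there is none. A *list learner* is any possibly randomized algorithm that returns a decision list.

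The grid $\mathcal H=\{0,1/n,\dots,1\}$ satisfies $\min_{c\in\mathcal H}L(c\mid g)\le L_g^*+n^{-2}$. Up to this negligible term, the problem is an instance of the finite-class setting of Zhang et al.

Given $f,g,c$, put
$$u=f-c,\qquad v=P[gu^2],\qquad \Delta=P(g)\bigl(L(f\mid g)-L(c\mid g)\bigr).$$
Expanding the square gives
$$\Delta=2P[gu(f-y)]-v.\tag{1}$$

An *operation* $o$ maps $[0,1]$-valued predictors to $[0,1]$-valued predictors. Its *gain* at $f$ is the function
$$d(z)=(f(x)-y)^2-((of)(x)-y)^2.$$
It satisfies $|d|\le\min\{1,\,2|f-of|\}$.

### 2.2 The Rate for Unrestricted Predictors

The following benchmark follows from standard aggregation arguments (Freund et al., 1997; Wintenberger, 2017). A short proof is included in the appendix.

**Proposition 1.** *There is a learner whose output, with probability at least $9/10$, satisfies $L(f\mid g)-L_g^*\lesssim\Lambda/(nP(g))$ for all $g\in\mathcal G$.*

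### 2.3 Differential Privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for every event $E$ and all samples $S,S'$ differing in one example. We use two facts.

**Fact 1** (Dwork and Roth, 2014, Theorem 3.25). *Consider adaptively chosen queries of sensitivity $b$. Perturb each by $\mathrm{Lap}(2\sigma)$ noise and report whether it reaches a $\mathrm{Lap}(\sigma)$ threshold. Redraw the threshold after each success, and stop after $T$ successes. For $\epsilon<1$ and $\delta\le1/4$, the transcript is $(\epsilon,\delta)$-DP if $\sigma\ge b\sqrt{32T\ln(1/\delta)}/\epsilon$.*

**Fact 2** (cf. Bassily et al., 2016). *Suppose a $(\ln2,\delta)$-DP algorithm outputs a function $\phi$ with values in $[0,b]$. Let $\widehat P$ denote the average over a fixed set of sample indices. Then*
$$\mathbb EP\phi\le2\,\mathbb E\widehat P\phi+b\delta\qquad\text{and}\qquad\mathbb E\widehat P\phi\le2\,\mathbb EP\phi+b\delta.$$

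Indeed, if $\phi'$ is the output after resampling $z_i$, then $\mathbb E\phi'(z_i)=\mathbb EP\phi$. Apply the privacy inequality to the tail probabilities of $\phi(z_i)$ and $\phi'(z_i)$, and integrate.

## 3 Lower Bounds for Decision Lists

The exponent $2/3$ already appears with two groups.

**Proposition 2.** *Let $\mathcal X=\{1,2,3\}$ and $\mathcal G=\{\{1,2\},\{2,3\}\}$. For every $n$ and every list learner, there is a distribution with both masses at least $1/2$ under which, with probability at least $2/5$,*
$$\max_g\bigl(L(f\mid g)-L_g^*\bigr)\ge n^{-2/3}/256.$$

A list must give the overlap the same value as one of the endpoints. If the overlap has mass $\rho$, sampling noise hides a difference of order $\sqrt{\rho/n}$ between the two choices. Adjusting the constants recovers only order $\rho^2$. These quantities meet at $\rho=n^{-1/3}$.

Our main result also captures the dependence on the mass and number of groups. Define
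$$R(n,\gamma,N)=\min\left\{\sqrt{\frac{\ln N}{n\gamma}},\ \frac1\gamma\Bigl(\frac{\ln N}{n}\Bigr)^{2/3}\right\}.$$

**Theorem 1.** *Let $n$ exceed an absolute constant, let $N\ge n^2$, and let $(\ln N)/n\le\gamma\le1/4$. There is a family of at most $N$ groups with the following property. For every list learner, some distribution with binary labels and all group masses equal to $\gamma$ gives*
$$\max_{g\in\mathcal G}\bigl(L(f\mid g)-L_g^*\bigr)\gtrsim R(n,\gamma,N)$$
*with probability at least $1/2$.*

*Proof sketch.*

**A naive Bayes model.** Let $k=\lfloor N/2\rfloor$ and $\mathcal X=\{0,1\}^{2k}$. The groups are the coordinates, denoted $g_i^+$ and $g_i^-$ for $i\in[k]$. Fix $0<\rho\le1/4$. Under $Q_0$, the label is uniform on $\{0,1\}$, and the coordinates are independent given the label, with
$$\Pr[g_i^+=1\mid y=1]=\Pr[g_i^-=1\mid y=0]=\tfrac32\rho,$$
$$\Pr[g_i^+=1\mid y=0]=\Pr[g_i^-=1\mid y=1]=\tfrac12\rho.$$
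Every group has $L_g^*=3/16$. When $k\rho$ is large, the coordinates together almost determine the label. A list cannot combine this evidence, whatever order and constants it uses.

**Lemma 1** (Impurity Bound). *Under $Q_0$, every decision list has $L(f)\ge\frac3{16}\left(1-\frac32\rho\right)$.*

**Planting two better groups.** Let $Q_{ij}$ be obtained from $Q_0$ by replacing the coefficients $(\frac32,\frac12)$ with $(\frac32+\theta,\frac12-\theta)$ for the two groups $g_i^+$ and $g_j^-$. By Lemma 1, a list has almost no margin over the benchmarks. It therefore has to locate a planted group.

**Lemma 2** (Cost of Missing the Planted Groups). *Let $4\rho\le\theta\le1/2$ and $K=\lceil(2/\rho)\ln(20/\theta)\rceil$. Suppose neither $g_i^+$ nor $g_j^-$ is among the first $K$ distinct groups of a list $f$. Then, under $Q_{ij}$,*
$$\max\bigl\{L(f\mid g_i^+)-L(\tfrac34\mid g_i^+),\ L(f\mid g_j^-)-L(\tfrac14\mid g_j^-)\bigr\}\ge\theta/8.$$

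**Choosing the parameters.** We pad every group to mass $\gamma$, which leaves an excess risk of order $\rho\theta/\gamma$. The planted groups cannot be located when $n\rho\theta^2$ is a small multiple of $\ln k$. Optimizing subject to $\rho\le\min\{\gamma,\theta/4\}$ gives the two terms of $R$. ∎

**Remark 1.** Suppose a list learner guarantees excess risk $n^{-a}/P(g)^b$, up to powers of $\Lambda$. Taking $N=n^2$ and $\gamma\in\{1/4,\,n^{-1/3}\}$ shows that $a\le2/3$ and $a\le(1+b)/3$. The inverse-mass factor in the bound of Zhang et al. is therefore necessary at the optimal exponent $a=2/3$. A bound of the form $(nP(g))^{-a}$ requires $a\le1/2$.

## 4 Stretched Prepend: Algorithm and Guarantees

The algorithm changes Shaky Prepend in two ways.

**Operations.** For a small $s>0$, let $\mathcal O$ consist of the following operations, over all $g\in\mathcal G$ and $c\in\mathcal H$:
$$\mathrm{stretch}_{g,c}\,f=gc+(1-g)\,\mathrm{clip}_{[0,1]}\bigl(f+s(f-c)\bigr),\qquad \mathrm{shrink}_c\,f=f-s(f-c).$$
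Both map decision lists to decision lists. The first moves the existing constants away from $c$ and then prepends $(g,c)$.

**Layers.** The sample is split into $J$ blocks, or layers, which test each operation with increasing strictness. When a layer accepts an operation, the lower layers that rejected it are reweighted. The weights are derivatives of
$$\psi(a)=\bar a+\bar a^2/2+2(a-1)_+,\qquad \bar a=\mathrm{clip}_{[-1,1]}(a).$$
Note that $\psi(0)=0$, and that $\psi'(a)=1+\bar a\in[0,2]$ is $1$-Lipschitz.

For a sufficiently large absolute constant $A$, set
$$J=\lceil\log_2n\rceil,\qquad \tau=A(\Lambda/n)^{1/3},\qquad \lambda=J\tau^2,\qquad s=4(J+1)\tau,$$
$$\eta=\tau/48,\qquad \sigma=\lambda/(A\Lambda),\qquad T=\lceil A/\lambda\rceil.$$
We assume $J\tau\le1/16$. Otherwise the guarantee below is trivial, and the algorithm returns $1/2$. Let $P_r$ denote the average over block $r$, which has $m=\lfloor n/J\rfloor$ examples.

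> **Algorithm 1: Stretched Prepend**
>
> Initialize $f\equiv1/2$ and functions $F_1,\dots,F_J\equiv0$ of $z$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_t\sim\mathrm{Lap}(\sigma)$.
> 2. Scan $o\in\mathcal O$ in a fixed order. Let $d$ be the gain of $o$ at $f$, and put $p=\lambda+\tau d^2$ and $q_r=d-rp$. For $r=1,\dots,J$, draw $\mu_{t,o,r}\sim\mathrm{Lap}(2\sigma)$ and test whether
> $$P_r[\psi'(F_r)\,q_r]+\mu_{t,o,r}\ge\xi_t.$$
> 3. At the first successful pair $(o,r)$, end the scan and update
> $$F_r\leftarrow F_r-\eta q_r,\qquad F_l\leftarrow F_l+\eta q_l\ \ (l<r),\qquad f\leftarrow of.$$
> If no test succeeds, return $f$.
>
> After $T$ updates, return $f$.

**Theorem 2.** *Algorithm 1 uses $\mathrm{poly}(n,|\mathcal G|)$ arithmetic operations. With probability at least $9/10$, it returns a decision list satisfying, for all $g\in\mathcal G$,*
$$L(f\mid g)-L_g^*\lesssim\frac{(\ln n)^2}{P(g)}\Bigl(\frac\Lambda n\Bigr)^{2/3}.$$

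*Proof sketch.*

**Stretching absorbs the variance.** The tests detect a gain only when it exceeds a penalty that grows with its second moment. The new operations make this penalty inexpensive.

**Lemma 3** (Stretching). *Let $0<s\le1$ and $\lambda'\ge0$. If the gains of $\mathrm{stretch}_{g,c}$ and $\mathrm{shrink}_c$ at $f$ both satisfy $Pd\le\lambda'+\frac s4Pd^2$, then $\Delta\le2\lambda'+2s^2$.*

**The last layer stays fresh.** Shaky Prepend needs a privacy parameter that vanishes with $n$. With layers, a constant parameter is enough. This is available for about $1/\lambda$ updates and noise of about $\lambda$ as soon as $\lambda$ is about $n^{-2/3}$. The bound on the number of updates then halves from each layer to the next.

**Lemma 4** (Update Counts). *Let $M_r$ be the number of updates triggered by layers $r,\dots,J$. Then $\mathbb EM_r\le2^{1-r}/\lambda$.*

Layer $J$ therefore usually triggers no update and acts as an independent holdout. Its rejections certify the hypothesis of Lemma 3 with $\lambda'=(J+1)\lambda$. ∎

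### 4.1 Small Groups and the Minimax Rate

For small masses we use a sampler, with no claim of computational efficiency. Let $\mathcal O$ be any finite set of operations. For a finite word $w$ over $\mathcal O$, let $f_w$ be the result of applying its letters in order to the constant $1/2$.

**Lemma 5** (Gibbs Sampling). *Let $0<\tau\le1/2$, and draw $w$ with probability proportional to $(2|\mathcal O|)^{-|w|}e^{-\tau nL_n(f_w)}$. With probability at least $1-\beta$, the gain of every operation at $f_w$ satisfies*
$$Pd\le7\tau P|d|+\frac{\ln(8|\mathcal O|^3/\beta^2)}{\tau n}.$$

**Theorem 3.** *Given $\gamma$, there is a list learner that, with probability at least $9/10$, has $L(f\mid g)-L_g^*\lesssim\sqrt{\Lambda/(n\gamma)}$ for all $g$ with $P(g)\ge\gamma$.*

Since $\Lambda\lesssim\ln N$ when $N\ge\max\{n^2,|\mathcal G|\}$, Theorems 1–3 combine as follows.

**Corollary 1.** *In the range of Theorem 1, consider families of at most $N$ groups, each of mass at least $\gamma$. Let $\varepsilon^*$ be the smallest worst-group excess risk that list learners can guarantee with probability $9/10$. Then*
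$$R(n,\gamma,N)\lesssim\varepsilon^*\lesssim(\ln n)^2R(n,\gamma,N).$$
*The factor $(\ln n)^2$ can be dropped when $\gamma\le((\ln N)/n)^{1/3}$.*

In this range, and up to logarithms, decision lists thus have sample complexity $\min\{\gamma^{-1}\varepsilon^{-2},(\gamma\varepsilon)^{-3/2}\}$, with a transition at $\gamma=\varepsilon$.

### 4.2 Fractional Lists

A *half-step list* is built from a constant by updates $f\leftarrow f+\frac12g(c-f)$. These are the predictors that Fractional Shaky Prepend can output with step size $1/2$.

**Theorem 4.** *Given $\gamma$, there is a learner returning a half-step list that, with probability at least $9/10$, has $L(f\mid g)-L_g^*\lesssim(\Lambda/(n\gamma))^{2/3}$ for all $g$ with $P(g)\ge\gamma$.*

With $N=n^2$, this is polynomially below the bound of Theorem 1 for every $\gamma=n^{-a}$ with $0<a<1$. At $\gamma=n^{-1/3}$, half-step lists achieve $\widetilde O(n^{-4/9})$, while every list learner suffers $\Omega(n^{-1/3})$. The separation concerns the two output classes: the learner here is the Gibbs sampler.

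## 5 Conclusion

For square-loss regression with constant leaves, the exponent $2/5$ of Shaky Prepend can be raised to $2/3$, and no decision-list learner can go further. Two questions remain.

**Logarithms and computation.** Can the factor $(\ln n)^2$ in Corollary 1 be removed, ideally in polynomial time?

**The optimal rate for fractional lists.** Theorem 4 leaves a gap between $(n\gamma)^{-2/3}$ and the unrestricted rate $(n\gamma)^{-1}$.

## A Missing Proofs

### A.1 Missing Proof in Section 2

**Proof of Proposition 1.** Give each of the $B=|\mathcal G||\mathcal H|$ pairs $(g,c)$ weight $1$. At time $t$, let $f_t(x)$ be the weighted mean of $c$ over pairs with $g(x)=1$, or $1/2$ if there are none. Multiply the weight of $(g,c)$ by $1+h_t(z_t)/4$, where $h_t=g(f_t-c)(f_t-y)$. The total weight is unchanged, so each final weight $W$ is at most $B$.

Since $(1+a)^{-1}\le1-a+2a^2$ for $a\ge-1/2$, iterated conditioning gives
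$$\mathbb E\Bigl[W^{-1}\exp\Bigl(\tfrac18\sum_t(2Ph_t-Ph_t^2)\Bigr)\Bigr]\le1.$$
By (1), $2Ph_t-Ph_t^2\ge P(g)(L(f_t\mid g)-L(c\mid g))$. Let $f=\frac1n\sum_tf_t$. Markov's inequality, a union bound and convexity show that, with probability at least $9/10$, every pair has $\Delta\le8\ln(10B^2)/n$. ∎

### A.2 Missing Proofs in Section 3

We use the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.

**Proof of Proposition 2.** Let $\rho=n^{-1/3}/64$, and give the three points masses $(1-\rho)/2,\ \rho,\ (1-\rho)/2$. The label is $0$ at point 1 and $1$ at point 3. Under $\mathcal D_\pm$, the label at point 2 is Bernoulli with mean $\frac12\pm16\rho$.

Consider $\mathcal D_+$, put $\mu=\frac12+16\rho\le\frac34$, and suppose $f(1)=f(2)=a$.

- If $a\le8\rho$, the group $\{2,3\}$ with $c=1$ has $\Delta\ge\rho(a^2-2a\mu+2\mu-1)\ge\rho(32\rho-2a)\ge16\rho^2$.
- If $a>8\rho$, the group $\{1,2\}$ with $c=0$ has $\Delta=\frac{1-\rho}2a^2+\rho(a^2-2a\mu)\ge a^2/2-2\rho a\ge16\rho^2$.

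By symmetry, $f(2)=f(3)$ gives the same bound under $\mathcal D_-$. Every list satisfies at least one of these two equalities.

The divergence between the two $n$-sample laws is at most $n\rho(32\rho)^2\cdot\frac{16}3=\frac1{48}$. By Pinsker's inequality, their total variation distance is below $1/5$. The two failure probabilities therefore sum to at least $4/5$. Finally, $16\rho^2=n^{-2/3}/256$ and $P(g)\le1$. ∎

**Proof of Lemma 1.** Delete repeated groups, since their later occurrences capture nothing. Any constant incurs loss at least $I(a,b)=ab/(a+b)$ on a set carrying mass $a$ of label $1$ and mass $b$ of label $0$.

Suppose masses $(a,b)$ reach a rule. By conditional independence, the rule captures $(\alpha\rho a,\alpha'\rho b)$, where $\{\alpha,\alpha'\}=\{\frac32,\frac12\}$. Put $I=I(a,b)$ and $\nu=(\alpha a+\alpha'b)/(a+b)\in[\frac12,\frac32]$. The captured and remaining parts have impurities
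$$I_{\rm cap}=\frac{3\rho}{4\nu}I,\qquad I_{\rm rem}=\frac{(1-\alpha\rho)(1-\alpha'\rho)}{1-\rho\nu}I\ge\frac{1-2\rho}{1-\rho\nu}I.$$
Since $\nu(2-\nu)\le1$,
$$I-I_{\rm rem}\le\frac{\rho(2-\nu)}{1-\rho\nu}I\le\frac{\rho I}{\nu(1-\frac32\rho)}.$$
Thus the rule incurs loss at least $\kappa(I-I_{\rm rem})$, where $\kappa=\frac34(1-\frac32\rho)$. The default constant incurs at least $\kappa$ times the final impurity. The sum telescopes to $L(f)\ge\kappa I(\frac12,\frac12)=\kappa/4$. ∎

**Proof of Lemma 2.** Let $f'$ keep only the first $K$ distinct groups of $f$ and its default. Given $y$, the value $f'(x)$ is independent of the planted coordinates and has the same law as under $Q_0$. Given $y$ and the planted coordinates, $f(x)\ne f'(x)$ has probability at most $(1-\rho/2)^K\le\theta/20$.

Let $e_y=\mathbb E_{Q_0}[(f'(x)-y)^2\mid y]$. The label means on the planted groups are $\frac34+\frac\theta2$ and $\frac14-\frac\theta2$, which sum to one. Hence, by Lemma 1,
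$$\frac{L(f'\mid g_i^+)+L(f'\mid g_j^-)}2=\frac{e_0+e_1}2\ge\frac3{16}-\frac{9\rho}{32}.$$
Direct calculation gives $L(\frac34\mid g_i^+)=L(\frac14\mid g_j^-)=\frac3{16}-\frac\theta4$. The average of the two differences in the lemma is therefore at least
$$\frac\theta4-\frac{9\rho}{32}-\frac\theta{20}\ge\theta\Bigl(\frac14-\frac9{128}-\frac1{20}\Bigr)\ge\frac\theta8.\qquad∎$$

**Proof of Theorem 1.** Set
$$\omega=\frac{\ln k}{64n},\qquad\rho=\min\{\gamma,(\omega/16)^{1/3}\},\qquad\theta=\sqrt{\omega/\rho}.$$
Since $\omega\le\gamma/64\le1/256$, we have $\rho\ge4\omega$, so $\theta\le1/2$. Since $\rho^3\le\omega/16$, we have $\theta\ge4\rho$. For large $n$, it follows that $\ln(20/\theta)\le\ln(80n)\le\ln k$. Also $2/\rho\le32n/\ln k$, so $K\le32n+1\le k^{2/3}$.

Define $\mathcal D_{ij}$ as the following mixture.

- With probability $1/2$, draw from $Q_{ij}$.
- With probability $\gamma-\rho/2$, take the point lying in exactly the $+$ groups, with $y\sim\mathrm{Ber}(3/4)$.
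- With probability $\gamma-\rho/2$, take the point lying in exactly the $-$ groups, with $y\sim\mathrm{Ber}(1/4)$.
- Otherwise take the point lying in no group, with $y=0$.

Define $\mathcal D_0$ in the same way from $Q_0$. Every group has mass exactly $\gamma$.

Let $E$ be the event that $g_i^+$ or $g_j^-$ is among the first $K$ distinct groups of the output. The constants $3/4$ and $1/4$ are optimal on the second and third components, respectively. Outside $E$, Lemma 2 therefore gives a group whose excess risk under $\mathcal D_{ij}$ is at least
$$\frac{\rho/2}{\gamma}\cdot\frac\theta8=\frac{\sqrt{\omega\rho}}{16\gamma}\gtrsim R(n,\gamma,N).$$

It remains to bound the probability of $E$. Draw $(i,j)$ uniformly from $[k]^2$. Let $\mathbb P_1$ and $\mathbb P_0$ be the joint laws of $(i,j)$ and the output when the sample comes from $\mathcal D_{ij}$ and $\mathcal D_0$, respectively. Under $\mathbb P_0$ the output is independent of $(i,j)$, so $\mathbb P_0(E)\le K/k\le k^{-1/3}$.

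Given $y$, each planted coordinate contributes divergence at most $(\rho\theta)^2/(\rho/4)=4\omega$. Convexity gives $\mathrm{KL}(\mathcal D_{ij}\|\mathcal D_0)\le4\omega$, and so $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le(\ln k)/16$. Applying data processing to the indicator of $E$ yields
$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2}{\ln(1/\mathbb P_0(E))}\le\frac3{16}+\frac{3\ln2}{\ln k}\le\frac12$$
for large $n$. Hence $E$ has probability at most $1/2$ for some fixed $(i,j)$. ∎

### A.3 Missing Proofs in Section 4

**Proof of Lemma 3.** Let $d_1$ and $d_2$ be the gains of the stretch and the shrink. Clipping cannot increase the loss, and $|u|\le1$. Thus
$$Pd_1\ge\Delta-2sP[(1-g)u(f-y)]-s^2,\qquad Pd_2\ge2sP[u(f-y)]-s^2.$$
Adding these and using (1) gives $Pd_1+Pd_2\ge(1+s)\Delta+sv-2s^2$.

On the other hand, $Pd_1^2\le4(v+s^2)$ and $Pd_2^2\le4s^2$. The hypothesis therefore gives $Pd_1+Pd_2\le2\lambda'+sv+2s^3$. The terms $sv$ cancel, leaving $(1+s)\Delta\le2\lambda'+2s^2(1+s)$. ∎

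**Proof of Lemma 4.** Put $\delta=n^{-4}$, and let $B=T|\mathcal O|J$ be the number of possible tests. For large $A$, the assumption $J\tau\le1/16$ implies
$$n\ge6,\quad m\ge\frac n{2J},\quad T\le\frac{2A}\lambda\le n,\quad 2B\le e^{6\Lambda},\quad p\le1,\quad |q_r|\le2.$$
We also have $q_r^2\le3d^2+2J^2\lambda^2$ and $m\eta\lambda\ge A^3\Lambda/96$. Consequently,
$$\eta q_r^2\le\frac p{16},\qquad \ln\frac B\delta\le10\Lambda,\qquad\frac{20\Lambda}{m\eta}\le\frac\lambda8.\tag2$$

Draw all the noise in advance, and let $\zeta$ be the largest absolute value among these at most $2B$ variables. A union bound gives $\Pr[\zeta>\lambda/32+a]\le2Be^{-A\Lambda/64}e^{-a/(2\sigma)}$ for $a\ge0$. For large $A$, then,
$$\Pr[\zeta>\lambda/32]\le\delta,\qquad\mathbb E(\zeta-\lambda/32)_+\le\delta.\tag3$$

*Step 1: privacy.* The functions $f,F_1,\dots,F_J$ are determined by the past test outcomes. Since $|\psi'(F_r)q_r|\le4$, each query has sensitivity at most $8/m$. Moreover,
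$$\frac{8\sqrt{32T\ln(1/\delta)}}{m\sigma}\lesssim\frac{A^{3/2}J^{3/2}\Lambda}{n\lambda^{3/2}}=A^{-3/2}.$$
By Fact 1, the transcript is $(\ln2,\delta)$-DP for large $A$.

*Step 2: an empirical potential.* Let $r_t,d_t,p_t$ be the layer, gain and penalty of update $t$. Put
$$U_r=\sum_{t:\,r_t\ge r}p_t,\qquad\pi_r=\mathbb EPU_r\ge\lambda\,\mathbb EM_r.$$
An update with $r_t\ge r$ changes $F_r$ by $\pm\eta q_r$. The sign is negative if the test at layer $r$ succeeded and positive if it failed. In either case, $P_r[\psi'(F_r)(\pm q_r)]\le2\zeta$ before the update.

From now on, $F_r$ denotes the final function. The inequality $\psi(a+b)\le\psi(a)+\psi'(a)b+b^2/2$ and (2) give
$$P_r\psi(F_r)\le\eta\bigl(2\zeta M_r+P_rU_r/32\bigr).$$
Take expectations, use (3), and apply Fact 2 to $U_r\in[0,T]$. This yields
$$\mathbb EP_r\psi(F_r)\le\eta(\pi_r/8+3T\delta).\tag4$$

*Step 3: transfer to the population.* Let $\phi=\mathrm{clip}_{[-1,1]}(F_r)$, so that $F_r\le\phi+(F_r-1)_+$. Since $|F_r|\le2\eta T$, Fact 2 gives
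$$\mathbb EP(F_r-1)_+\le2\,\mathbb EP_r(F_r-1)_++2\eta T\delta.\tag5$$

To handle $\phi$, condition on the noise and on blocks $1,\dots,r-1$. Define the *record* to be the set of triples (round, operation, layer) of the $M_r$ updates with $r_t\ge r$.

The record determines the whole run, by induction on the round. A round that appears in the record is specified by it. In any other round, the update is the first successful test among layers below $r$, and the algorithm stops if there is none. Thus each record determines a function $\phi$ that does not depend on block $r$. There are at most $B^M$ records of size $M$.

For a fixed $\phi$ with values in $[-1,1]$, put $X=\frac m2\bigl(P\phi-P_r(\phi+\phi^2/2)\bigr)$. The inequality $e^{a-a^2}\le1+a$ for $a\ge-1/2$, applied to $a=-\phi/2$, shows that $\mathbb Ee^X\le1$. Summing over records, the realized $\phi$ satisfies
$$\mathbb E\exp\bigl(X-M_r\ln(B/\delta)\bigr)\le\sum_{M\ge0}\delta^M\le e^{2\delta}.$$
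Jensen's inequality and (2) now give
$$\mathbb EP\phi\le\mathbb EP_r(\phi+\phi^2/2)+\frac2m\bigl(10\Lambda\,\mathbb EM_r+2\delta\bigr).\tag6$$
The empirical terms in (5) and (6) add up to $\mathbb EP_r\psi(F_r)$. Using (4), (2) and $m\eta\ge1$, we obtain
$$\mathbb EPF_r/\eta\le\pi_r/4+9n\delta.\tag7$$

*Step 4: doubling.* Define
$$V_r=\mathbb E\sum_{t:\,r_t\ge r}P[d_t-(r-1)p_t],\qquad V_{J+1}=0.$$
By the update rule,
$$F_r/\eta=2\sum_{t:\,r_t>r}(d_t-rp_t)-\sum_{t:\,r_t\ge r}(d_t-rp_t).$$
The left side of (7) therefore equals $2V_{r+1}-V_r+\pi_r$, and so
$$\tfrac34\pi_r\le V_r-2V_{r+1}+9n\delta.$$
The gains telescope, so $V_1\le L(1/2)\le1/4$. Multiply the last display by $2^{r-1}$ and sum over $r$. Since $2^J\le2n$,
$$\tfrac34\sum_r2^{r-1}\pi_r\le\tfrac14+18n^2\delta\le\tfrac34.$$
Hence $\lambda\,\mathbb EM_r\le\pi_r\le2^{1-r}$. ∎

**Proof of Theorem 2.** There are at most $B$ tests, and each needs only function values on the sample. This gives the bound on running time.

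By Lemma 4, $\Pr[M_1=T]\le1/A$ and $\Pr[M_J\ge1]\le2/(n\lambda)\le1/A$. Let $f^\circ$ be the output of the run that uses the same noise but skips all tests at layer $J$. It is independent of block $J$. If $M_1<T$ and $M_J=0$, then $f=f^\circ$ and $F_J\equiv0$. In that case the final scan gives $P_Jq_J\le2\zeta$ for every operation.

Condition on $f^\circ$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, each operation at $f^\circ$ satisfies
$$\mathbb E\exp\bigl(m\eta(Pq_J-\eta Pq_J^2-P_Jq_J)\bigr)\le1.$$
With probability at least $1-\delta$, all operations therefore satisfy
$$Pq_J\le P_Jq_J+\eta Pq_J^2+\frac{10\Lambda}{m\eta}.$$

Combine these events with (2) and (3). With probability at least $1-2/A-2\delta\ge9/10$, every operation at $f$ has $Pq_J\le\lambda/8+Pp/16\le Pp$. Equivalently,
$$Pd\le(J+1)\lambda+\tfrac s4Pd^2.$$
Lemma 3 gives $\Delta\le2(J+1)\lambda+2s^2\lesssim(\ln n)^2(\Lambda/n)^{2/3}$ for all $g\in\mathcal G$ and $c\in\mathcal H$. Divide by $P(g)$ and add the grid error $n^{-2}$. ∎

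**Proof of Lemma 5.** The weights are summable, so the sampler is well defined. Fix $o$, and let $d$ be its gain at $f_w$. Appending $o$ is an injective map on words, and it multiplies the weight of $w$ by $e^{\tau\sum_id(z_i)}/(2|\mathcal O|)$. Hence
$$\mathbb Ee^{\tau\sum_id(z_i)}\le2|\mathcal O|.\tag8$$

Changing one example changes the probability of each word by a factor of at most $e^{2\tau}$. By Bayes' rule, given $w$ and $z_1,\dots,z_{i-1}$, the law of $z_i$ has density in $[e^{-2\tau},e^{2\tau}]$ with respect to $P$. This density is at most $3$ and is within $4\tau$ of $1$.

Since $e^{-\tau d}\le1-\tau d+\tau^2|d|$, the conditional mean of $e^{-\tau d(z_i)}$ is at most $1-\tau Pd+7\tau^2P|d|$. Iterating over $i$ gives
$$\mathbb E\exp\Bigl(\tau n(Pd-7\tau P|d|)-\tau\sum_id(z_i)\Bigr)\le1.\tag9$$
Apply Markov's inequality to (8) and (9), each at level $\beta/(2|\mathcal O|)$. Add the two resulting bounds on the exponents, and take a union bound over $o$. ∎

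**Proofs of Theorems 3 and 4.** In each case we apply Lemma 5 with $\beta=1/10$ and operations indexed by $\mathcal G\times\mathcal H$. If the chosen $\tau$ exceeds $1/2$, the claim is trivial. The grid error $n^{-2}$ is absorbed in both bounds.

For Theorem 3, use the operations $f\mapsto gc+(1-g)f$. Then $Pd=\Delta$ and $P|d|\le P(g)$. For $P(g)\ge\gamma$, this gives $\Delta/P(g)\lesssim\tau+\Lambda/(\tau n\gamma)$. Choose $\tau=\sqrt{\Lambda/(n\gamma)}$.

For Theorem 4, use the operations $f\mapsto f+\frac12g(c-f)$. By (1), $Pd=\Delta/2+v/4$. Also $P|d|\le P[g|u|]\le\sqrt{P(g)v}$. Hence
$$\frac\Delta2\le7\tau\sqrt{P(g)v}-\frac v4+O\Bigl(\frac\Lambda{\tau n}\Bigr)\le49\tau^2P(g)+O\Bigl(\frac\Lambda{\tau n}\Bigr).$$
Divide by $P(g)\ge\gamma$ and choose $\tau=(\Lambda/(n\gamma))^{1/3}$. ∎
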